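# Ranking Noisy Data versus Guessing: Exact Asymptotics at a Fixed Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ordering of $n$ i.i.d. log-concave random variables is to be recovered from observations in Gaussian noise of fixed variance. This paper determines, up to a factor $1+o(1)$, the gain $n!P_c$ of the optimal decoder over a blind guess. First, the gain is shown to equal $e^{nR}$ times the Laplace transform of the cost of matching two independent samples. Second, this transform is evaluated as $n\to\infty$. It tends to a positive constant if and only if the data distribution passes an integral test that does not involve the noise level. The transform converges for uniform data, decays as a power of $n$ for exponential data, and decays as a power of $\log n$ for Gaussian data. In the uniform and Gaussian cases all constants are explicit.

## I. Introduction

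When data are protected by additive noise, one would like to know how much of their ranking is still exposed. An observer who sees nothing guesses the ranking of $n$ i.i.d. values with probability $1/n!$. An observer who sees the noisy values succeeds with a larger probability $P_c$. We call the ratio $n!P_c$ the *gain*. Its logarithm is the maximal leakage [5] from the ranking to the observation.

Jeong, Dytso and Cardone [1] studied $P_c$ for fixed $n$, as the noise level $\sigma$ tends to zero or to infinity. In the second limit they found the rate at which the gain returns to one. We keep $\sigma$ fixed and ask how the gain accumulates over the data points. For $n$ independent symbols sent through a memoryless channel, the gain is exactly the $n$-th power of the gain for one symbol. Ranks are not independent, so the question is the following.

*Is the gain for rankings still multiplicative up to a constant, that is, does $n!P_c\sim \mathrm{const}\cdot e^{nR}$ hold for some $R$?*

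We answer this for every log-concave distribution. The uniform, exponential and Gaussian distributions, used as examples in [1], give three different answers. For instance, for standard Gaussian data,
$$
n!P_c\sim\frac{\sqrt{\Gamma(\mu)}\;\mu^{n/2}}{(2\log n)^{(\mu-1)/2}},\qquad \mu=\frac{\sqrt{1+\sigma^2}+1}{\sqrt{1+\sigma^2}-1}.
$$

Section II sets up the problem. Section III gives an exact expression for the gain, valid for every $n$. Section IV derives its asymptotics, characterizes the distributions with multiplicative gain, and treats the three examples. The longer proofs are in the appendices.

### A. Related work

Permutation recovery was formulated as a hypothesis test in [2], [3]. The journal version [4] of [1] bounds $P_c$ as a function of $n$ and shows that it decays at least exponentially.

Sorting is correct exactly when the points $(X_i,Y_i)$, formed by the data and the observations, make an increasing chain. This event was studied in the theory of records by Deuschel and Zeitouni [6] and by Goldie and Resnick [7]. For regular densities on a square, [6] identifies the exponential rate and the limiting curves through a variational problem. The existence of a rate $R$ is therefore expected. Our contribution is the factor that multiplies $e^{nR}$, which to our knowledge has not been determined before.

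The approximation of a one-dimensional matching cost by a quadratic functional of a Brownian bridge is classical; see [8]–[10]. For Gaussian samples the mean cost grows as $\log\log n$ [11], and this is the origin of the power of $\log n$ above. Those results concern means and limit laws. Here we need the relative asymptotics of a Laplace transform that may vanish polynomially, so the approximation must also be controlled on rare events. We do this by applying the coupling of [12] separately at each dyadic scale. The proof of Lemma 1 uses the perturbation argument of Gangbo [13].

## II. Notation and Framework

**Notation.** $U_{i:n}$ is the $i$-th order statistic of $U_1,\dots,U_n$. The standard normal density and distribution function are $g$ and $\Phi$. We write $u\sim v$ if $u/v\to1$, and $u\asymp v$ if $u/v$ stays between two positive constants. The constants $c,C>0$, and those implied by $O(\cdot)$, depend only on the data distribution and on $\sigma$.

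Let $\mathbf Y=\mathbf X+\sigma\mathbf Z$, where $\mathbf X$ has $n$ i.i.d. entries distributed as $X$, and $\mathbf Z\sim\mathcal N(\mathbf 0_n,I_n)$ is independent of $\mathbf X$. The optimal estimate of the permutation that sorts $\mathbf X$ is the one that sorts $\mathbf Y$ [2]. With $\mathcal H=\{\mathbf x:x_1\le\dots\le x_n\}$, its probability of correctness is
$$
P_c=n!\,\Pr(\mathbf X\in\mathcal H,\ \mathbf Y\in\mathcal H). \tag{1}
$$

This depends only on the law of $X/\sigma$. We therefore rescale the noise to unit variance, and let $f$ and $F$ be the density and distribution function of $X/\sigma$. **The only assumption is that $f$ is log-concave.** Let $I$ be the interior of its support. Recall that $f$ is bounded, has a finite exponential moment, and is positive and locally Lipschitz on $I$.

## III. Probability of Correctness and Random Matching

Call a pair of measurable functions $\psi:I\to\mathbb R$ and $\chi:\mathbb R\to\mathbb R$ *admissible* if $\psi(x)+\chi(y)\ge xy$ for all $x,y$, and the integrals
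$$
A_1=\int_I f(x)e^{\psi(x)-x^2/2}\,dx,\qquad A_2=\int_{\mathbb R} g(y)e^{\chi(y)}\,dy \tag{2}
$$
are finite. Such a pair defines two probability densities,
$$
a(x)=\frac{f(x)e^{\psi(x)-x^2/2}}{A_1},\qquad b(y)=\frac{g(y)e^{\chi(y)}}{A_2}. \tag{3}
$$
The next lemma, proved in Appendix C, selects one pair.

**Lemma 1.** *The product $A_1A_2$ has a minimizer among admissible pairs. The minimizer can be chosen so that $\psi$ and $\chi$ are conjugate $C^1$ convex functions and $\psi'$ is the increasing bijection $I\to\mathbb R$ that transports $a$ to $b$. Every admissible pair with these properties is a minimizer and gives the same $a$ and $b$.*

Fix this pair and put $R=\log(A_1A_2)$. Let $x(t)$ and $y(t)$, $0<t<1$, be the quantile functions of $a$ and $b$, so that $y(t)=\psi'(x(t))$. Define
$$
w(t)=x'(t)y'(t),\qquad D(u,v)=\int_v^u\!\!\int_v^s x'(s)\,y'(r)\,dr\,ds\ \ge 0. \tag{4}
$$

**Theorem 1.** *Let $U_1,\dots,U_n,V_1,\dots,V_n$ be i.i.d. uniform on $(0,1)$. For every $n$,*
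$$
n!P_c=e^{nR}\;\mathbb E\exp\Big(-\sum_{i=1}^nD(U_{i:n},V_{i:n})\Big). \tag{5}
$$
*In particular, $n!P_c\le e^{nR}$.*

*Proof.* By (3), the joint density of a data point and its observation is
$$
f(x)g(y-x)=e^R\,a(x)\,b(y)\,e^{-(\psi(x)+\chi(y)-xy)}. \tag{6}
$$
The function $\psi(x(u))+\chi(y(v))-x(u)y(v)$ vanishes at $u=v$. Its derivative in $u$ is $x'(u)(y(u)-y(v))$. Hence it equals $D(u,v)$.

Insert (6) into (1) and substitute $x_i=x(u_i)$, $y_i=y(v_i)$. This gives
$$
P_c=n!\,e^{nR}\int e^{-\sum_iD(u_i,v_i)}\,d\mathbf u\,d\mathbf v,
$$
where $\mathbf u$ and $\mathbf v$ range over $\mathcal H\cap(0,1)^n$. A sorted uniform sample has density $n!$ on this set, and (5) follows. ∎

**Remark 1.** By the rearrangement inequality, the sum in (5) is the least cost of a perfect matching between the two samples under the cost $D$. By (6) and the Cauchy–Schwarz inequality, $e^{R/2}$ is the maximum of $\int\sqrt{f(x)g(y-x)x'y'}\,dt$ over increasing curves. This is the variational problem of [6].

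## IV. Large Dimension Asymptotics

### A. The Prefactor

The expectation in (5) has one contribution from the bulk of the sample and one from each end. To describe the bulk, for $0<\delta<1/2$ let
$$
\Delta(\delta)=\eta(1),\qquad\text{where}\quad \eta''=2w\,1_{[\delta,1-\delta]}\,\eta,\quad \eta(0)=0,\quad\eta'(0)=1. \tag{7}
$$

The ends depend only on the exponential decay rates of $f$. With $-\log0=\infty$, set
$$
\theta_\pm=\lim_{x\to\pm\infty}\frac{-\log f(x)}{|x|}\in(0,\infty],\qquad \kappa(\theta)=\frac{\sqrt{1+32/\theta^2}-1}{4}, \tag{8}
$$
and write $\kappa_\pm=\kappa(\theta_\pm)$. Let $L_1,L_2,\dots$ be i.i.d. with density $e^{-|x|}/2$, let $Z\sim\mathcal N(0,1)$, and define
$$
\begin{aligned}
h_{K,\theta}(d)&=\mathbb E\exp\Big(-\frac2{\theta^2}\sum_{i=1}^{K-1}\Big(d+\sum_{j=i}^{K-1}\frac{L_j}j\Big)^2\Big),\\
\Omega_K(\theta)&=K^{\kappa(\theta)}\;\mathbb E\,h_{K,\theta}\Big(Z\sqrt{\tfrac{2}{K(1+2\kappa(\theta))}}\Big).
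\end{aligned} \tag{9}
$$
The main result is proved in Appendix A.

**Theorem 2.** *The limit $\Omega(\theta)=\lim_{k\to\infty}\Omega_{2^k}(\theta)$ exists in $(0,\infty)$, and $\Omega(\infty)=1$. For every log-concave data distribution and every fixed $\sigma>0$,*
$$
n!P_c\sim\Omega(\theta_-)\,\Omega(\theta_+)\,\frac{e^{nR}}{\sqrt{\Delta(1/n)}}\qquad(n\to\infty). \tag{10}
$$
*Moreover, $\sqrt{\Delta(1/n)}=n^{\kappa_-+\kappa_++o(1)}$.*

### B. Distributions with Multiplicative Gain

Although $w$ is defined implicitly, the question of Section I can be decided from $F$ alone. The proof is in Appendix B.

**Theorem 3.** *The sequence $e^{-nR}\,n!P_c$ converges. Its limit is positive if and only if*
$$
\int_I\frac{dx}{\sqrt{-\log\big(F(x)(1-F(x))\big)}}<\infty, \tag{11}
$$
*and in that case the limit is $\Delta(0^+)^{-1/2}$.*

**Remark 2.** Condition (11) is invariant under scaling, so it does not depend on $\sigma$. A density proportional to $e^{-|x|^p}$, $p\ge1$, satisfies it exactly when $p>2$. Gaussian data just fail the test.

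We close with three examples, whose computations are in Appendix E.

**Example 1.** Let $X$ be uniform on an interval of length $\ell$. Let $q\in(0,1)$ be the unique solution of
$$
\int_{\mathbb R}\Big((1-qe^{-z^2/2})^{-1/2}-1\Big)dz=\frac{2\ell}{\sigma}, \tag{12}
$$
and put $M_k=\mathbb E\big[(1-qe^{-Z^2/2})^{-k/2}\big]$. Then
$$
n!P_c\sim\sqrt{\frac{M_1}{M_3}}\,\Big(\frac{\sqrt{2\pi}\,\sigma qM_1^2}{4\ell}\Big)^{n}. \tag{13}
$$

**Example 2.** Let $X\sim\mathrm{Exp}(\lambda)$. There is a constant $c_0\in(0,\infty)$, depending on $\lambda\sigma$, such that
$$
n!P_c\sim c_0\,e^{nR}\,n^{-\left(\sqrt{1+32/(\lambda\sigma)^2}-1\right)/4}. \tag{14}
$$
We do not have closed forms for $R$ and $c_0$ in this case.

**Example 3.** Let $X\sim\mathcal N(0,1)$, $\rho=(1+\sigma^2)^{-1/2}$ and $\mu=(1+\rho)/(1-\rho)$. Then $n!P_c\le\mu^{n/2}$ for every $n$, and
$$
n!P_c\sim\sqrt{\Gamma(\mu)}\;\mu^{n/2}\,(2\log n)^{-(\mu-1)/2}. \tag{15}
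$$
Here $P_c$ is also the probability that Kendall's tau equals one in a bivariate normal sample with correlation $\rho\in(0,1)$.

## Appendix A. Proof of Theorem 2

We begin with two auxiliary lemmas. As functions of $t$, put
$$
\alpha=a(x)=1/x',\qquad \beta=b(y)=1/y',\qquad \gamma=\alpha+\beta,\qquad z=y-x.
$$
These functions are locally Lipschitz, and $w=1/(\alpha\beta)$. Differentiating the logarithms in (3), and using (6), we get
$$
\beta'=-z,\quad \beta''=\frac1\alpha-\frac1\beta,\quad \gamma'=(\log f)'(x)\ \text{a.e.},\quad e^R\alpha\beta=f(x)g(z). \tag{16}
$$
Write $\bar t=\min(t,1-t)$, $\varepsilon_-(t)=t^2w(t)$ and $\varepsilon_+(t)=t^2w(1-t)$. The first lemma is proved in Appendix D.

**Lemma 2.**

1. *The functions $\beta$ and $\gamma$ are concave, $\beta(0^+)=\beta(1^-)=0$, and $\alpha\ge\beta\ge c\bar t$.*
2. *$|\beta'|\le\beta/\bar t$, and $|\alpha'|\le3\alpha/\bar t$ almost everywhere.*
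3. *$st/(\alpha(s)\beta(t))\to4/\theta_-^2$ as $s,t\downarrow0$. If $I$ is unbounded below, then $\gamma(0^+)=0$. The symmetric statements hold at $1$.*

Thus $\varepsilon_\pm$ are bounded on $(0,3/4]$ and tend to $4/\theta_\pm^2$ at zero. Also, $\log(t/\alpha)$ and $\log(t/\beta)$ are Lipschitz functions of $\log t$ on $(0,3/4]$. Writing (4) in logarithmic coordinates therefore gives, for $u,v,t\in(0,3/4]$,
$$
D(u,v)=\tfrac12\,\varepsilon_-(t)\log^2(u/v)\;e^{O(|\log(u/t)|+|\log(v/t)|)}. \tag{17}
$$
In the same way, part 3 gives
$$
D(u,v)=\big(2/\theta_-^2+o(1)\big)\log^2(u/v)\qquad\text{as }\max(u,v)\to0. \tag{18}
$$

Let $B$ be a standard Brownian bridge, and put
$$
Q(\delta)=\int_\delta^{1-\delta}wB^2\,dt,\qquad\Lambda(\delta)=\mathbb E e^{-Q(\delta)},
$$
with $Q(\delta)=0$ for $\delta\ge1/2$. Let $\Pr_\delta$ be the probability measure with density $e^{-Q(\delta)}/\Lambda(\delta)$.

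**Lemma 3.** *For $0<\delta<1/2$ we have $\Lambda(\delta)=\Delta(\delta)^{-1/2}$. Under $\Pr_\delta$, the pair $(B(\delta),B(1-\delta))$ is centered Gaussian, with covariance in $[0,\delta^2]$ and variances $\delta/(1+P_-(\delta))$ and $\delta/(1+P_+(\delta))$. The functions $P_\pm$ are positive and bounded, and*
$$
|P_\pm(\delta)-2\kappa_\pm|\le C\delta+2\delta\int_\delta^{1/2}\Big|\varepsilon_\pm(t)-\frac4{\theta_\pm^2}\Big|\frac{dt}{t^2}\ \longrightarrow 0\qquad(\delta\to0). \tag{19}
$$
*Furthermore,*
$$
\frac{\delta\Lambda'(\delta)}{\Lambda(\delta)}=\frac{\varepsilon_-(\delta)}{1+P_-(\delta)}+\frac{\varepsilon_+(\delta)}{1+P_+(\delta)}. \tag{20}
$$

*Proof.* Let $\zeta$ solve the equation in (7) with $\zeta(1)=0$ and $\zeta'(1)=-1$. It is positive on $[0,1)$, decreasing and convex. The Wronskian $\eta'\zeta-\eta\zeta'$ equals $\Delta(\delta)\ge1$.

We use the classical formulas for quadratic functionals of a bridge [14]. They state that $\Lambda=\Delta^{-1/2}$ and that, under $\Pr_\delta$, $B$ is centered Gaussian with covariance equal to the Dirichlet Green function of $-d^2/dt^2+2w1_{[\delta,1-\delta]}$. For $s\le t$ this function is $\eta(s)\zeta(t)/\Delta(\delta)$.

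Since $\eta(\delta)=\zeta(1-\delta)=\delta$ and $\eta'(\delta)=1$, the covariance of the pair is $\delta^2/\Delta(\delta)$. The variance of $B(\delta)$ is $\delta/(1+p(\delta))$, where $p(t)=-t\zeta'(t)/\zeta(t)>0$. Set $P_-(\delta)=p(\delta)$.

On $[1/2,3/4]$ we have $0\le\zeta''\le C\zeta(1/2)$. Taylor's formula and $\zeta(3/4)>0$ then give $p(1/2)\le C$, uniformly in $\delta$. On $(\delta,1/2)$ we have $tp'=p+p^2-2\varepsilon_-$. Since $2\kappa_-(1+2\kappa_-)=8/\theta_-^2$, in the variable $\tau=-\log t$ this reads
$$
\frac{d}{d\tau}(p-2\kappa_-)=-(1+p+2\kappa_-)(p-2\kappa_-)+2\Big(\varepsilon_--\frac4{\theta_-^2}\Big).
$$
The damping coefficient is at least one, so integration gives (19) and the boundedness of $P_-$. The other end is symmetric.

Finally, differentiating under the expectation gives
$$
\Lambda'/\Lambda=\mathbb E_\delta\big[w(\delta)B(\delta)^2+w(1-\delta)B(1-\delta)^2\big],
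$$
which is (20). ∎

The right side of (20) is nonnegative, bounded, and tends to $\kappa_-+\kappa_+$. This proves the last assertion of Theorem 2. It also gives, for $M\ge1$,
$$
\Lambda(\delta)\le\Lambda(M\delta)\le M^C\Lambda(\delta),\qquad \lim_{\delta\to0}\frac{\Lambda(M\delta)}{\Lambda(\delta)}=M^{\kappa_-+\kappa_+}. \tag{21}
$$

We now prove (10). Take $n$ large, and put
$$
N=n+1,\qquad m=\lfloor N/2\rfloor,\qquad S_M=\sum_{i=M}^{N-M}D(U_{i:n},V_{i:n}).
$$
By Theorem 1, Lemma 3 and (21), it suffices to show that
$$
r_n:=\frac{\mathbb Ee^{-S_1}}{\Lambda(1/N)}\longrightarrow\Omega(\theta_-)\Omega(\theta_+).
$$

We describe the lower half of the sample. The upper half is treated identically after replacing $U_{i:n}$, $V_{i:n}$, $B(t)$, $w(t)$, $m$ by $1-U_{N-i:n}$, $1-V_{N-i:n}$, $-B(1-t)$, $w(1-t)$, $N-m$. Its variables carry a tilde.

**Step 1: a coupling with independent scales.** For $1\le j<m$, put
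$$
E_j=j\log\frac{U_{j+1:n}}{U_{j:n}},\qquad E'_j=j\log\frac{V_{j+1:n}}{V_{j:n}}.
$$
By Rényi's representation [15], these are i.i.d. standard exponential. They are independent of $(U_{m:n},V_{m:n})$ and of their upper counterparts. The variables $L_j=E'_j-E_j$ have density $e^{-|x|}/2$, and
$$
d_i:=\log\frac{U_{i:n}}{V_{i:n}}=d_m+\sum_{j=i}^{m-1}\frac{L_j}{j}.
$$

On the Gaussian side, put $G(s)=\sqrt{2N}\,B(s/N)/s$ for $1\le s\le m$. Its covariance is $2/\max(s,s')-2/N$. Hence $G$ has independent increments as $s$ decreases from $m$. They are independent of $B(m/N)$ and of the upper increments. The variables $\xi_j=\sqrt{j(j+1)}\,(G(j)-G(j+1))$ are i.i.d. $\mathcal N(0,2)$.

We can therefore build the two samples and the bridge on one space from mutually independent pieces:

- The *central piece* is $(U_{m:n},V_{m:n},B(m/N))$.
- For $M=1,2,4,\dots$, *block $M$* consists of $E_j$, $E_j'$ and the increments of $G$ on $[j,j+1]$, for the available indices $j\in[M,2M)$ in both halves.

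Inside each piece we are free to couple the sample variables with the Gaussian ones. We use the following theorem of [12]. The first $M$ partial sums of i.i.d. centered variables with a finite exponential moment can be coupled with Gaussian partial sums of the same variance, so that the maximal difference exceeds $C\log M+u$ with probability at most $Ce^{-cu}$.

In each block, couple $(L_j)$ with $(\xi_j)$ in this way, and draw the remaining variables from their conditional laws. Call block $M$ *good* if, in both halves, for every interval $J$ of its indices and each of its indices $j$,
$$
\Big|\sum_{k\in J}(E_k-1)\Big|\le M^{0.55},\qquad \Big|\sum_{k\in J}(E'_k-1)\Big|\le M^{0.55},
$$
$$
\Big|\sum_{k\in J}(L_k-\xi_k)\Big|\le M^{0.1},\qquad \sup_{j\le s\le j+1}|G(s)-G(j)|\le M^{-0.9}.
$$
Bernstein's inequality, the coupling, the reflection principle and a union bound give
$$
\Pr(\text{block }M\text{ is not good})\le Ce^{-cM^{0.1}}. \tag{22}
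$$

For the central piece, represent $U_{m:n}$ as the ratio of the $m$-th and $N$-th partial sums of auxiliary exponentials. Do the same independently for $V_{m:n}$, and apply [12] to both sequences. Outside an event of probability $Ce^{-cN^{0.1}}$, this gives
$$
\Big|U_{m:n}-\frac mN\Big|+\Big|V_{m:n}-\frac mN\Big|\le CN^{-0.45},\qquad \Big|U_{m:n}-V_{m:n}-\sqrt{\tfrac2N}\,B\big(\tfrac mN\big)\Big|\le CN^{-0.9}.
$$
Call the central piece good when these bounds hold. They imply $|d_m-G(m)|\le CN^{-0.9}$.

Let $\mathcal G_M$ be the event that the central piece and all blocks $M'\ge M$ are good.

**Step 2: comparison on the good event.** We have
$$
\log\frac{NU_{i:n}}{i}=\log\frac{NU_{m:n}}m-\sum_{j=i}^{m-1}\frac{E_j-1}{j}+O(1/i),
$$
$$
d_i-G(i)=d_m-G(m)+\sum_{j=i}^{m-1}\frac{L_j-\xi_j}{j}+\sum_{j=i}^{m-1}\Big(\sqrt{1+1/j}-1\Big)\big(G(j)-G(j+1)\big).
$$
Sum by parts within each block and add the resulting geometric series. On $\mathcal G_M$, for $M\le i<m$ and $s\in[i,i+1]$, we obtain
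$$
\Big|\log\frac{NU_{i:n}}i\Big|+\Big|\log\frac{NV_{i:n}}i\Big|\le Ci^{-0.45},\qquad |d_i-G(s)|\le Ci^{-0.9}. \tag{23}
$$
In particular $|d_i|+|G(s)|\le Ci^{-0.45}$. By (17),
$$
D(U_{i:n},V_{i:n})=\frac12\int_i^{i+1}\varepsilon_-(s/N)\,G(s)^2\,ds+O(i^{-1.35})=\int_{i/N}^{(i+1)/N}wB^2\,dt+O(i^{-1.35}).
$$
The term $i=m$ is $O(N^{-0.9})$. Summing over both halves gives, for $M\le m$,
$$
|S_M-Q(M/N)|\le CM^{-0.35}\qquad\text{on }\mathcal G_M. \tag{24}
$$

**Step 3: the bad event is negligible relative to $\Lambda(1/N)$.** Let $K\le m$ be a power of two. Suppose that the central piece is good and that $M\ge K$ is the largest block that is not good. Then $\mathcal G_{2M}$ holds. All costs are nonnegative, so (24) gives
$$
e^{-S_1}+e^{-Q(K/N)}\le Ce^{-Q(2M/N)}.
$$
This is also true when $2M>m$, because then $Q(2M/N)=0$.

The right side is independent of block $M$. By (21) and (22), this case contributes at most $CM^Ce^{-cM^{0.1}}\Lambda(1/N)$ to the expectation of the left side. Since $1\le N^C\Lambda(1/N)$, a bad central piece contributes at most $CN^Ce^{-cN^{0.1}}\Lambda(1/N)$. Summing over $M$,
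$$
\mathbb E\big[(e^{-S_1}+e^{-Q(K/N)})\,1_{\mathcal G_K^c}\big]\le CK^{-1}\Lambda(1/N). \tag{25}
$$

**Step 4: the extreme order statistics.** Fix $K$ and let $n\to\infty$. Condition on the central piece and on the blocks $M\ge K$. These determine $S_K$, $d_K$, $\tilde d_K$ and $\mathcal G_K$. The two remaining ends of the sample are conditionally independent.

On $\mathcal G_K$ we have $\max(U_{K:n},V_{K:n})\le CK/N$ and $|d_K|\le C$. The conditional mean of $\sum_{i<K}d_i^2$ is thus bounded in $n$, and $h_{K,\theta_-}(d_K)$ is bounded away from zero. By (18) and its upper counterpart, the conditional mean of $e^{-(S_1-S_K)}$ is
$$
(1+o(1))\,h_{K,\theta_-}(d_K)\,h_{K,\theta_+}(\tilde d_K),\qquad\text{uniformly on }\mathcal G_K.
$$

The function $-\log h_{K,\theta}$ is even. It is convex, because marginals of log-concave functions are log-concave [16]. Its second derivative is $4(K-1)/\theta^2$ minus a variance. Hence $|(\log h_{K,\theta})'(d)|\le4K|d|/\theta^2$.

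By (23), replacing $d_K$ with $G(K)$ therefore changes $\log h_{K,\theta_-}$ by $O(K^{1-0.45-0.9})=O(K^{-0.35})$. Put $H=h_{K,\theta_-}(G(K))\,h_{K,\theta_+}(\tilde G(K))$, so that $H\le1$. Together with (24), we obtain
$$
\mathbb E\big[e^{-S_1}1_{\mathcal G_K}\big]=e^{O(K^{-0.35})+o(1)}\;\mathbb E\big[e^{-Q(K/N)}H\,1_{\mathcal G_K}\big]. \tag{26}
$$

**Step 5: passage to the limit.** By Lemma 3, under $\Pr_{K/N}$ the pair $(G(K),\tilde G(K))$ converges in law to independent centered Gaussians with variances $2/(K(1+2\kappa_-))$ and $2/(K(1+2\kappa_+))$. With (21), this yields
$$
\frac{\mathbb E[e^{-Q(K/N)}H]}{\Lambda(1/N)}\longrightarrow\omega_K:=\Omega_K(\theta_-)\,\Omega_K(\theta_+).
$$
By (25) and (26), both $\liminf r_n$ and $\limsup r_n$ are of the form
$$
e^{O(K^{-0.35})}\,\omega_K+O(1/K).
$$
One fixed $K$ shows that they are finite, and this in turn shows that $\omega_K$ is bounded. Letting $K\to\infty$, we conclude that $r_n$ and $\omega_K$ converge to the same limit.

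This limit is positive. Indeed, for fixed $K$ the variable $H$ is bounded away from zero on $\mathcal G_K$, uniformly in $n$. By (21) and (25),
$$
\mathbb E[e^{-Q(K/N)}1_{\mathcal G_K}]\ge(1-C/K)\Lambda(1/N).
$$
Using (26) with one large $K$ gives $\liminf r_n>0$.

Finally, $\Omega_K(\infty)=1$. Applying what we have proved to the $\mathrm{Exp}(\theta)$ density, for which $\theta_-=\infty$ and $\theta_+=\theta$, shows that $\Omega(\theta)$ exists in $(0,\infty)$. Hence $r_n\to\Omega(\theta_-)\Omega(\theta_+)$. ∎

## Appendix B. Proof of Theorem 3

The function $\Lambda$ is monotone, so the limit exists by Theorem 2. It is positive exactly when $\Lambda(0^+)>0$. By (20) and the boundedness of $P_\pm$, this is equivalent to
$$
\int_0^{1/2}(\varepsilon_-+\varepsilon_+)\,\frac{dt}t<\infty.
$$
In that case the limits $4/\theta_\pm^2$ of $\varepsilon_\pm$ vanish. Hence $\Omega(\theta_\pm)=1$, and the limit is $\Delta(0^+)^{-1/2}$.

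By symmetry, it remains to compare this condition with (11) at the upper end. Put $s=1-t$ and $\tau=\log(1/s)$. Since $dx=dt/\alpha$, the upper integral is
$$
\int^1 sw\,dt=\int^{\sup I}\frac s\beta\,dx. \tag{27}
$$
If $\sup I<\infty$, then (27) and the upper part of (11) both converge, because $s/\beta\le C$. Assume $\sup I=\infty$, and take $t$ near $1$. By Lemma 2, $z=-\beta'$ is positive and nondecreasing there, and $\beta(t)=\int_t^1z$.

*Comparison of tails.* Since $(\log(a/f))'=z>0$, we have $a\ge cf$ in the upper tail, and so $s\ge c(1-F(x))$. Conversely, (16) gives $f(x)/\alpha\ge c\beta\ge cs$. Therefore
$$
1-F(x)=\int_t^1\frac{f(x(u))}{\alpha(u)}\,du\ge cs^2.
$$
Thus $-\log(1-F(x))\asymp\tau$. We must show that (27) converges if and only if $\int^\infty dx/\sqrt\tau$ does.

*Suppose that (27) converges.* Since $f$ is bounded, (16) gives $g(z)\ge cs^2$, so $z\le C\sqrt\tau$. Integrating, $\beta\le Cs\sqrt\tau$. Hence $\int^\infty dx/\sqrt\tau<\infty$.

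*Suppose that $\int^\infty dx/\sqrt\tau$ converges.* The integrand is decreasing, so $x=o(\sqrt\tau)$. The convex function $\chi$ lies above an affine function, so $b(y)\ge ce^{-y^2/2-Cy}$ for $y>0$. Hence $\tau\le y^2$ eventually, and then $z=y-x\ge\sqrt\tau/2$. It follows that $\beta\ge sz\ge s\sqrt\tau/2$, and (27) converges. ∎

## Appendix C. Proof of Lemma 1

*Existence.* For small $\delta>0$, the pair $\psi=x^2/2+\delta|x|+\delta^2/2$, $\chi=y^2/2-\delta|y|$ is admissible.

Take a minimizing sequence. Replace $\chi$ by $\psi^*(y)=\sup_{x\in I}(xy-\psi(x))$, and then $\psi$ by $\chi^*$. This preserves admissibility and increases neither function, so we may assume that both are convex. After adding opposite constants to them, $A_1=1$ and $A_2$ is bounded.

By Jensen's inequality, $e^{\psi(x)}$ is at most the average of $e^\psi$ over an interval centered at $x$, and likewise for $\chi$. So both sequences are locally uniformly bounded above. The constraint $\psi(x)+\chi(y)\ge xy$ then bounds them locally from below. By convexity, a subsequence converges locally uniformly. Fatou's lemma shows that the limit is a minimizer. Minimality and continuity force $\psi=\chi^*$ on $I$ and $\chi=\psi^*$.

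*Transport property.* Let $k$ be continuous with compact support. The pair $((\chi+sk)^*,\chi+sk)$ is admissible for real $s$, and $|(\chi+sk)^*-\psi|\le|s|\,\|k\|_\infty$.

Suppose $\psi$ is differentiable at $x\in I$. The function $y\mapsto xy-\chi(y)$ has the unique maximizer $\psi'(x)$. It tends to $-\infty$ as $|y|\to\infty$, because $x$ is an interior point. So the maximizers of the perturbed function converge to $\psi'(x)$, and the derivative of $(\chi+sk)^*(x)$ at $s=0$ is $-k(\psi'(x))$.

Dominated convergence and minimality now give $\int k(\psi')\,a=\int k\,b$. Thus the nondecreasing map $\psi'$ transports $a$ to $b$. These densities are positive and continuous on $I$ and $\mathbb R$, so $\psi'$ agrees, where it is defined, with the continuous increasing bijection $x(t)\mapsto y(t)$. Therefore $\psi$ and $\chi$ are $C^1$.

*Uniqueness.* Let $(\psi,\chi)$ have the stated properties, and let $(\hat\psi,\hat\chi)$ be admissible. For $U$ uniform on $(0,1)$, put $T_1=(\hat\psi-\psi)(x(U))$ and $T_2=(\hat\chi-\chi)(y(U))$. Then $T_1+T_2\ge0$, and
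$$
\frac{\hat A_1\hat A_2}{A_1A_2}=\mathbb Ee^{T_1}\,\mathbb Ee^{T_2}\ge\mathbb Ee^{T_1}\,\mathbb Ee^{-T_1}\ge1.
$$
Equality requires $T_1=-T_2$ to be almost surely constant. ∎

## Appendix D. Proof of Lemma 2

*Part 1.* By (16) and log-concavity, $\gamma$ is concave. Since $b$ is integrable, $\liminf\beta=0$ at both ends of $(0,1)$.

Suppose that $J$ is a component of the open set $\{\alpha<\beta\}$. On $J$ we have $\beta''>0$, so $\alpha-\beta=\gamma-2\beta$ is concave. Its upper limit at each endpoint of $J$ is nonnegative, including when that endpoint is $0$ or $1$. Hence it is nonnegative on $J$, a contradiction.

So $\alpha\ge\beta$, and $\beta$ is concave by (16). Concavity gives the boundary values and the bound $\beta\ge2\beta(1/2)\bar t$.

*Part 2.* A positive concave function $k$ on $(0,1)$ satisfies $|k'|\le k/\bar t$. Apply this to $\beta$ and $\gamma$. Then $|\alpha'|\le(\gamma+\beta)/\bar t\le3\alpha/\bar t$.

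*Part 3.* By concavity, $\beta(t)/t$ and $\gamma(t)/t$ have limits $\beta_0,\gamma_0\in(0,\infty]$ as $t\downarrow0$. Note that $\gamma/2\le\alpha\le\gamma$.

If $I$ is bounded below, then $\int_0dt/\alpha<\infty$, which forces $\gamma_0=\infty=\theta_-$. Otherwise $\int_0dt/\alpha=\infty$, so $\gamma(0^+)=0$. In that case $\gamma_0=\gamma'(0^+)=\theta_-$ by (16).

If $\theta_-=\infty$, then $s/\alpha(s)\to0$ while $t/\beta(t)$ stays bounded, and the claim follows. If $\theta_-<\infty$, then $\beta'(0^+)=\beta_0\le\theta_-/2$. So $\beta''$, which has constant sign, is integrable near zero. But
$$
t\beta''(t)\to\frac1{\theta_--\beta_0}-\frac1{\beta_0},
$$
and this limit must then vanish. Hence $\alpha/t$ and $\beta/t$ both tend to $\theta_-/2$. Reflection gives the statements at $1$. ∎

## Appendix E. Computations for the Examples

### A. Uniform Distribution

Here $f=\sigma/\ell$ on $I$, so $\gamma$ is constant. Put $r=(\alpha-\beta)/\gamma\in[0,1)$. By (16),
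$$
1-r^2=qe^{-z^2/2},\qquad q=\frac{4\sigma e^{-R}}{\sqrt{2\pi}\,\ell\gamma^2},\qquad z'=\frac{4r}{\gamma(1-r^2)}. \tag{28}
$$
Since $x$ is bounded, $z$ is nondecreasing from $-\infty$ to $\infty$. Thus $q\le1$, and for $z\ne0$,
$$
\frac{dx}{dz}=\frac12\Big(\frac1r-1\Big),\qquad \frac{dt}{dz}=\frac{\sqrt{2\pi}\,\gamma q}{4}\,\frac{g(z)}{r}.
$$
The value $q=1$ would give $x$ an infinite range, so $q<1$. Integrating the first relation gives (12), whose left side increases from $0$ to $\infty$ with $q$. Integrating the second gives $\sqrt{2\pi}\,\gamma qM_1=4$. With (28), this yields
$$
e^R=\frac{\sqrt{2\pi}\,\sigma qM_1^2}{4\ell}.
$$

Next, (16) shows that $r''=2wr$. So on $[\delta,1-\delta]$ the solution of (7) is
$$
\eta(t)=r(t)\Big(\frac{\delta}{r(\delta)}+\big(r(\delta)-\delta r'(\delta)\big)\int_\delta^t r^{-2}\Big).
$$
At both ends, $r\to1$ and $\bar t\,|r'|\le2\beta/\gamma\to0$. Therefore
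$$
\Delta(\delta)=\eta(1-\delta)+\delta\eta'(1-\delta)\longrightarrow\int_0^1r^{-2}\,dt=\frac{M_3}{M_1}.
$$
Since $\theta_\pm=\infty$, Theorem 2 gives (13).

### B. Exponential Distribution

Here $\theta_-=\infty$ and $\theta_+=\theta:=\lambda\sigma$. By (16) and Lemma 2, $\gamma(t)=\theta(1-t)$. On $(0,1/2]$ we have $\alpha\ge\theta/4$, so $\varepsilon_-(t)\le Ct$.

At the upper end, evaluating $\alpha,\beta,\gamma$ at $1-s$,
$$
0\le\varepsilon_+(s)-\frac4{\theta^2}=\frac{(\alpha-\beta)^2}{\theta^2\alpha\beta}\le\frac{\gamma(\alpha-\beta)}{\theta^2\alpha\beta}=\frac s\theta\,|\beta''(1-s)|.
$$
By Appendix D, $\beta''$ is integrable near $1$. So both functions $|\varepsilon_\pm-4/\theta_\pm^2|$ are integrable against $dt/t$ near zero.

By (19) and Fubini's theorem, the same is true of $|P_\pm-2\kappa_\pm|$. Integrating (20) shows that $\delta^{-\kappa(\theta)}\Lambda(\delta)$ has a finite positive limit. Theorem 2 now gives (14).

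### C. Gaussian Distribution

Take $\psi(x)=x^2/(2\rho)$ and $\chi(y)=\rho y^2/2$. Then $a$ and $b$ are centered normal densities with variances $\rho^2/(1-\rho)$ and $1/(1-\rho)$. The map $\psi'(x)=x/\rho$ transports $a$ to $b$, so this is the pair of Lemma 1. It gives
$$
e^R=\frac{\sigma\rho}{1-\rho}=\sqrt\mu,\qquad 2w(t)=\frac{\nu}{g(\Phi^{-1}(t))^2},\qquad \nu:=\mu-1.
$$

For $k>-1$, put $J_k(\xi)=\int_0^\infty r^kg(r-\xi)\,dr$. Integration by parts gives $J_\nu'=\nu J_{\nu-1}$ and $J_\nu''+\xi J_\nu'=\nu J_\nu$. Hence $u(t)=J_\nu(\Phi^{-1}(t))$ solves $u''=2wu$, and so does $u(1-t)$.

As $\xi\to\infty$, we have $J_k(\xi)\sim\xi^k$ and $J_k(-\xi)\sim\Gamma(k+1)g(\xi)\xi^{-k-1}$. With $\delta=\Phi(-\xi)\sim g(\xi)/\xi$, it follows that
$$
\frac{u(\delta)}\delta\sim u'(\delta)\sim\Gamma(\mu)\,\xi^{-\nu},\qquad u(1-\delta)\sim\xi^\nu,\qquad\delta u'(1-\delta)\sim\nu\,\xi^{\nu-2}.
$$
The constant Wronskian $u'(t)u(1-t)+u(t)u'(1-t)$ therefore equals $\Gamma(\mu)$.

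Expand $\eta$ on $[\delta,1-\delta]$ in these two solutions, using $\eta(\delta)=\delta$ and $\eta'(\delta)=1$. This gives
$$
\Delta(\delta)=\frac{\big(u(1-\delta)+\delta u'(1-\delta)\big)^2-\big(u(\delta)-\delta u'(\delta)\big)^2}{\Gamma(\mu)}\sim\frac{\xi^{2\nu}}{\Gamma(\mu)}.
$$
For $\delta=1/n$ we have $\xi^2\sim2\log n$. Since $\theta_\pm=\infty$, Theorem 2 gives (15).
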